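# THE SHARP RESTRICTED ISOMETRY THRESHOLD OF NORMALIZED ITERATIVE HARD THRESHOLDING FOR LOW RANK MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanner and Wei proved that normalized iterative hard thresholding (NIHT) recovers every rank $r$ matrix when the sensing operator has restricted isometry constant $R_{3r}<1/5$. We determine the best possible constant in this theorem. The unmodified algorithm converges to the measured matrix from every starting point whenever $R_{3r}\le 1/3$, and for each larger value there is a sensing operator for which it fails. Below the threshold, convergence is linear and stable under noise, and the worst case asymptotic rate is exactly $2R_{3r}/(1-R_{3r})$. The proof measures the error in a weighted Frobenius norm and uses the exactness of the line search.

**Key words.** Low rank matrix recovery, hard thresholding, restricted isometry constant, exact line search

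**AMS subject classifications.** 15A29, 15A83, 65F10, 90C26

## 1. Introduction.

A matrix of low rank has far fewer degrees of freedom than entries, and a correspondingly small number of linear measurements can suffice to identify it. Let $M\in\mathbb R^{m\times n}$ have rank at most $r$, and suppose that we observe $b=\mathcal A(M)$ for a linear sensing operator $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$. Guarantees that an algorithm recovers every such $M$ are usually expressed through the following constants.

**Definition 1.1** (Restricted isometry constants (RICs), [7]). *The RIC $R_s$ of $\mathcal A$ is the least number for which every $Z$ with $\operatorname{rank}(Z)\le s$ satisfies*
$$(1-R_s)\|Z\|_F^2\le\|\mathcal A(Z)\|_2^2\le(1+R_s)\|Z\|_F^2. \tag{1.1}$$

Nuclear norm minimization succeeds under the sharp condition $R_{2r}<1/\sqrt2$ [2]. Hard thresholding methods instead alternate a gradient step with the map $H_r$, which returns a best approximation of rank at most $r$. With the constant stepsize $1/(1+R_{2r})$ they succeed when $R_{2r}<1/3$ [4]; see [11] for a more recent analysis of constant stepsizes. To avoid tuning a stepsize, Tanner and Wei [9] adapted a compressed sensing method of Blumensath and Davies [1]. Their stepsize is given by an exact line search in the column space of the current iterate.

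---
**Algorithm 1** NIHT [9]

**Input:** $\mathcal A$, $b$, $r$, and $X^0$ of rank at most $r$; by default $X^0=H_r(\mathcal A^*(b))$.

**For** $j=0,1,2,\dots$

1. Let $P_U^j$ be the projector onto the top $r$ left singular vectors of $X^j$.
2. Set $\displaystyle \mu_j=\frac{\|P_U^j\mathcal A^*(b-\mathcal A(X^j))\|_F^2}{\|\mathcal A(P_U^j\mathcal A^*(b-\mathcal A(X^j)))\|_2^2}$.
3. Set $X^{j+1}=H_r\big(X^j+\mu_j\mathcal A^*(b-\mathcal A(X^j))\big)$.

---

Ties among singular values may be broken arbitrarily. If the projected gradient vanishes, we allow $\mu_j=\|Z\|_F^2/\|\mathcal A(Z)\|_2^2$ for any nonzero $Z$ of rank at most $r$.

The main theorem of [9] states that NIHT recovers $M$ when $R_{3r}<1/5$. This is the constant quoted in later work [10], and we know of no better published one for Algorithm 1. The guarantee of Kyrillidis and Cevher for a related line search method [5, Theorem 1] also requires at least $R_{2r}<1/5$. Local rates for a line search over the whole tangent space are given in [6].

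The proof in [9] bounds the gradient step by the factor $2R_{3r}/(1-R_{3r})$ and the thresholding step by the factor $2$. For sparse vectors, Shen and Li [8] and Zhao and Luo [12] showed that the optimal thresholding factor is $(1+\sqrt5)/2$. Substituting this factor would give only $R_{3r}<\sqrt5-2\approx0.236$. By analysing the two steps together, we show that thresholding need not cost any factor in the recovery condition.

**Theorem 1.2.** *Let $\mathcal A$ have RIC $R_{3r}\le1/3$, and let $b=\mathcal A(M)$ with $\operatorname{rank}(M)\le r$. Then NIHT converges to $M$ from every $X^0$ of rank at most $r$, and*
$$\|X^j-M\|_F\le\sqrt{\tfrac32}\;k^j\,\|X^0-M\|_F,\qquad k:=\max\Big\{\frac{19}{20},\frac{2R_{3r}}{1-R_{3r}}\Big\}. \tag{1.2}$$
*If $\operatorname{rank}(M)=r$, then also $\limsup_{j}\|X^j-M\|_F^{1/j}\le 2R_{3r}/(1-R_{3r})$.*

Note that $k<1$ exactly when $R_{3r}<1/3$. Neither the threshold nor the asymptotic rate can be improved.

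**Theorem 1.3.** *Let $m\ge2r$, $n\ge r$ and $0<R<1$. There is an operator $\mathcal A$ with $R_1=\dots=R_{3r}=R$ and $p\le C(R)\,r(m+n)$ for which NIHT, with its default starting point, behaves as follows.*

*(i) If $R>1/3$, then for some $M$ of rank $r$ the iterates do not converge to $M$.*

*(ii) If $R\le1/3$ and $0<\rho<2R/(1-R)$, then for some $M$ of rank $r$ and some $c>0$ we have $\|X^j-M\|_F\ge c\rho^j$ for all $j$.*

*In both cases the projected gradient never vanishes.*

Steps 1–3 are unchanged when $\mathcal A$ and $b$ are rescaled together. Theorem 1.2 therefore gives recovery whenever the ratio of the upper to the lower bound in (1.1) is at most $2$ for $s=3r$, whatever the normalization. By transposition, it also covers the variant of NIHT whose line search uses the row space.

Section 2 proves Theorem 1.2 and then treats noise and RICs of order $2r$. Section 3 proves Theorem 1.3, and Section 4 states what remains open.

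## 2. Recovery guarantee for NIHT.

Thresholding can discard part of the update inside the row space of $M$ only by retaining at least as much outside it. This suggests weighting the two parts of the error differently. Write $\|\cdot\|$ for the Frobenius norm, let $Q$ be the orthogonal projector onto the row space of $M$, put $Q^\perp=I-Q$, and define
$$\|Z\|_M^2:=\|ZQ\|^2+\tfrac23\|ZQ^\perp\|^2,\qquad\text{so that}\qquad \tfrac23\|Z\|^2\le\|Z\|_M^2\le\|Z\|^2. \tag{2.1}$$

We consider one iteration and abbreviate $X=X^j$, $P=P_U^j$, $P^\perp=I-P$, $\mu=\mu_j$ and $E=M-X$. Every matrix $Z$ is the sum of four mutually orthogonal blocks
$$Z_1=PZQ,\qquad Z_2=PZQ^\perp,\qquad Z_3=P^\perp ZQ,\qquad Z_4=P^\perp ZQ^\perp .$$
Since $P^\perp X=0$ and $MQ^\perp=0$,
$$E_3=P^\perp M,\qquad E_4=0,\qquad \|E\|_M^2=\|E\|^2-\tfrac13\|E_2\|^2. \tag{2.2}$$

**2.1. Hard thresholding in the weighted norm.** The first lemma does not involve $\mathcal A$. Inequality (2.5) in its proof is a matrix form of the comparison behind [12, Lemma 2.1]. The additional relation (2.6) is what allows $\Delta_3$ to enter (2.4) with coefficient one, apart from a term that we will control by the choice of $\omega$.

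**Lemma 2.1.** *Let $G$ be any matrix, let $Y$ be a best approximation of $W=X+G$ of rank at most $r$, and let $\Delta=W-M$. Then*
$$\|Y-M\|_M^2\le\tfrac{12}5\|\Delta\|^2, \tag{2.3}$$
*and for every $\omega\in[0,1]$,*
$$\|Y-M\|_M^2\le F(\Delta,G):=\|\Delta\|^2+\tfrac{10}3\|\Delta_1\|^2+\|\Delta_2\|^2+\|\Delta_4\|^2+\frac{\|\omega G_3-2\Delta_3\|^2}{4\omega+6/5}. \tag{2.4}$$

*Proof.* Let $N=W-Y$. As $Y$ is a truncated singular value decomposition of $W$, we have $Y^*N=0$ and $NY^*=0$. Put $x=\|NQ^\perp\|$ and $y=\|YQ^\perp\|$. Since $WQ^\perp=\Delta Q^\perp$,
$$x^2+y^2=\|\Delta_2\|^2+\|\Delta_4\|^2,\qquad \|Y-M\|_M^2=\|(\Delta-N)Q\|^2+\tfrac23y^2 .$$
The matrix $WQ$ has rank at most $r$, so $\|N\|^2\le\|W-WQ\|^2=x^2+y^2$. Equivalently,
$$\|NQ\|^2=\|N_1\|^2+\|N_3\|^2\le y^2. \tag{2.5}$$
Consequently
$$\|Y-M\|_M^2\le(\|\Delta Q\|+y)^2+\tfrac23y^2\le\tfrac{12}5\big(\|\Delta Q\|^2+y^2\big),$$
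where the last step holds because $(\frac{12}5-1)(\frac{12}5-\frac53)>1$. This proves (2.3).

Next, $P^\perp X=0$ gives $Y_3=G_3-N_3$, and $NY^*=0$ gives $\langle P^\perp N,P^\perp Y\rangle=0$. Using also $\langle NQ^\perp,YQ^\perp\rangle=0$, we obtain
$$\langle N_3,G_3-N_3\rangle=-\langle N_4,Y_4\rangle=-\big\langle NQ^\perp,(P^\perp-\tfrac12I)YQ^\perp\big\rangle\ge-\tfrac12xy. \tag{2.6}$$
Add to $\|Y-M\|_M^2$ the two nonnegative quantities
$$\tfrac{13}{10}\big(y^2-\|N_1\|^2-\|N_3\|^2\big)\qquad\text{and}\qquad\omega\langle N_3,G_3-N_3\rangle+\tfrac12xy .$$
The result is
$$\begin{aligned}\|Y-M\|_M^2\le{}&\Big[\|\Delta_1-N_1\|^2-\tfrac{13}{10}\|N_1\|^2\Big]+\Big[\tfrac{59}{30}y^2+\tfrac12xy\Big]\\&+\Big[\|\Delta_3\|^2+\langle N_3,\omega G_3-2\Delta_3\rangle-(\omega+\tfrac3{10})\|N_3\|^2\Big].\end{aligned}$$
The maximum of the first bracket over $N_1$ is $\frac{13}3\|\Delta_1\|^2$. The second bracket is at most $2(x^2+y^2)$, since $\frac12xy\le2x^2+\frac1{32}y^2$. The maximum of the third over $N_3$ is $\|\Delta_3\|^2$ plus the last term of (2.4). Summing gives (2.4). ∎

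**2.2. The NIHT stepsize.** Assume $R_{3r}\le1/3$, take $k\in[19/20,1]$ from (1.2), and set $\kappa=1+k$ and $Y=X^{j+1}$.

As in [9], we first restrict to a subspace of matrices of rank at most $3r$. Let $\Pi$ be the orthogonal projector onto the sum of the ranges of $P$, $Y$ and $M$, and let $\mathcal S=\{Z:\Pi Z=Z\}$. Define
$$\widetilde W=X+\mu\mathcal A^*(b-\mathcal A(X)),\qquad W=\Pi\widetilde W,\qquad G=W-X,\qquad\Delta=W-M .$$
For any $Z$ of rank at most $r$,
$$\|W-Z\|^2\ge\|\widetilde W-\Pi Z\|^2-\|\widetilde W-W\|^2\ge\|\widetilde W-Y\|^2-\|\widetilde W-W\|^2=\|W-Y\|^2 .$$
Thus $Y$ is also a best approximation of $W$, and Lemma 2.1 applies.

By (1.1) and the choice of $k$, there is a self adjoint operator $\mathcal K$ on $\mathcal S$ with
$$\Pi\mathcal A^*\mathcal A=(1-R_{3r})(I+k\mathcal K)\ \text{ on }\mathcal S,\qquad 0\preceq\mathcal K\preceq I .$$
Likewise $1/\mu=(1-R_{3r})\lambda$, where $\lambda=1+k\tau$ for some $\tau\in[0,1]$. Small $\tau$ corresponds to a long step. The definition of the stepsize says precisely that
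$$\langle PG,\mathcal K(PG)\rangle=\tau\|PG\|^2, \tag{2.7}$$
and this holds trivially if $PG=0$.

Introduce the matrices
$$B=\frac k\lambda\,\mathcal K(E),\qquad D=\frac k\lambda\,(I-\mathcal K)(E).$$
From $G=(E+k\mathcal K(E))/\lambda$ and $\Delta=G-E$ we get
$$kE=\lambda(B+D),\qquad kG=\kappa B+D,\qquad\Delta=(1-\tau)B-\tau D. \tag{2.8}$$

**Lemma 2.2.** *With this notation,*
$$k^2\|E\|^2-\|\Delta\|^2\ge(\lambda^2-\tau^2)\|D\|^2+\tfrac{24}{25}\kappa^2\|PB\|^2+\tfrac8{25}\kappa\langle PB,PD\rangle-\tfrac{16}{25}\|PD\|^2. \tag{2.9}$$

*Proof.* By (2.8), the left side equals
$$\big(\lambda^2-(1-\tau)^2\big)\langle B,B+D\rangle+(\lambda^2+1-\tau^2)\langle B,D\rangle+(\lambda^2-\tau^2)\|D\|^2 .$$
Both inner products are nonnegative, because $\mathcal K$ and $\mathcal K(I-\mathcal K)$ are positive semidefinite. Moreover,
$$\lambda^2-(1-\tau)^2=\kappa\tau\big(2-(1-k)\tau\big)\ge\kappa^2\tau .$$
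The left side of (2.9) is therefore at least $\kappa^2\tau\langle B,B+D\rangle+(\lambda^2-\tau^2)\|D\|^2$.

Let $C=kPG$. Since $B=\mathcal K(B+D)$, the Cauchy–Schwarz inequality for $\mathcal K$ and (2.7) give $\langle C,B\rangle^2\le\tau\|C\|^2\langle B,B+D\rangle$. By the arithmetic-geometric mean inequality,
$$\kappa^2\tau\langle B,B+D\rangle\ge\tfrac85\kappa\langle C,B\rangle-\tfrac{16}{25}\|C\|^2. \tag{2.10}$$
Substituting $C=\kappa PB+PD$ gives (2.9). ∎

**2.3. Proof of Theorem 1.2.** We first show that
$$\|Y-M\|_M\le k\|E\|_M, \tag{2.11}$$
treating short and long steps separately. We then deal with the endpoint $R_{3r}=1/3$ and the asymptotic rate.

*Short steps: $\tau\ge1/3$.* Here $\kappa\tau\le\lambda$ and $\kappa(1-\tau)\le\frac23(1+k)\le1+\frac k3\le\lambda$. Since $\Delta=\frac k\lambda(\mathcal K-\tau I)(E)$,
$$\|\Delta\|\le\frac k\lambda\max\{\tau,1-\tau\}\|E\|\le\frac k\kappa\|E\| .$$
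By (2.3) and (2.1),
$$\|Y-M\|_M^2\le\frac{18}{5\kappa^2}\,k^2\|E\|_M^2\le0.95\,k^2\|E\|_M^2. \tag{2.12}$$

*Long steps: $\tau<1/3$.* In (2.4) choose $\omega=2k(1-\tau)/\kappa$, which lies in $[\frac12,1]$. By (2.8) this choice eliminates $B$:
$$\omega G-2\Delta=\frac{2\lambda}{\kappa}D .$$
As $2\lambda/\kappa\le7/5$, the last term of (2.4) is at most $\frac23\|D_3\|^2$. We also use three simple facts:

- $\Delta_4=-D_4$, because $E_4=0$ forces $B_4=-D_4$.
- $k\|E_2\|\le(1+\tau)\|B_2+D_2\|$, by (2.8).
- $\lambda^2-\tau^2=1+2k\tau-(1-k^2)\tau^2\ge1+\frac95\tau$.

Combining these with (2.2) and (2.9), and collecting terms block by block, gives
$$k^2\|E\|_M^2-F(\Delta,G)\ge f_1(B_1,D_1)+f_2(B_2,D_2)+\tfrac13\|D_3\|^2, \tag{2.13}$$
where
$$\begin{aligned}h(S,T)&=\tfrac{24}{25}\kappa^2\|S\|^2+\tfrac8{25}\kappa\langle S,T\rangle+\big(\tfrac9{25}+\tfrac95\tau\big)\|T\|^2,\\ f_1(S,T)&=h(S,T)-\tfrac{10}3\|(1-\tau)S-\tau T\|^2,\\ f_2(S,T)&=h(S,T)-\|(1-\tau)S-\tau T\|^2-\tfrac13(1+\tau)^2\|S+T\|^2.\end{aligned}$$

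We claim that $f_1$ and $f_2$ are positive definite. For fixed $S$ and $T$ both are concave in $\tau$, so it suffices to check $\tau=0$ and $\tau=1/3$. Write each form as $\alpha\|S\|^2+\beta\langle S,T\rangle+\gamma\|T\|^2$. Since $1.95\le\kappa\le2$, we have $u:=\frac{24}{25}\kappa^2\ge3.65$ and $v:=\frac8{25}\kappa\in[0.624,0.64]$. The coefficients are as follows.

| form | $\tau$ | $\alpha$ | $\lvert\beta\rvert$ | $\gamma$ |
|---|---|---|---|---|
| $f_1$ | $0$ | $u-\frac{10}3\ge0.31$ | $v\le0.64$ | $\frac9{25}=0.36$ |
| $f_1$ | $1/3$ | $u-\frac{40}{27}\ge2.16$ | $v+\frac{40}{27}\le2.13$ | $\frac{24}{25}-\frac{10}{27}\ge0.58$ |
| $f_2$ | $0$ | $u-\frac43\ge2.31$ | $\frac23-v\le0.05$ | $\frac9{25}-\frac13\ge0.02$ |
| $f_2$ | $1/3$ | $u-\frac{28}{27}\ge2.61$ | $\frac{20}{27}-v\le0.12$ | $\frac{24}{25}-\frac{19}{27}\ge0.25$ |

In each row the numerical bounds give $\beta^2<4\alpha\gamma$, which proves the claim. Hence, for an absolute constant $\eta>0$,
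$$k^2\|E\|_M^2-\|Y-M\|_M^2\ge\eta\big(\|PB\|^2+\|PD\|^2+\|D_3\|^2\big). \tag{2.14}$$
Together, (2.12) and (2.14) prove (2.11). Iterating (2.11) and using (2.1) gives (1.2), and hence convergence when $R_{3r}<1/3$.

*The endpoint $R_{3r}=1/3$.* Now $k=1$, and $\|X^j-M\|_M$ decreases to a limit $e$. Suppose that $e>0$. By (2.12) there are only finitely many short steps, so (2.14) shows that $PB$, $PD$ and $D_3$ tend to zero as $j\to\infty$. By (2.8) and (2.2),
$$PE\to0,\qquad P\Delta\to0,\qquad G_3-\tfrac2\lambda E_3\to0,\qquad\|E_3\|\to e .$$
Since $X=PM-PE$ and $\|PM\|^2=\|M\|^2-\|E_3\|^2$, it follows that $\|X^j\|^2\to\|M\|^2-e^2$. On the other hand, (2.5) gives
$$\|X^{j+1}\|^2\ge\|YQ\|^2+\|NQ\|^2=\|WQ\|^2=\|PM+\Delta_1\|^2+\|G_3\|^2 .$$
As $\lambda\le2$, the right side has lower limit at least $\|M\|^2$. This contradiction shows that $e=0$.

*The asymptotic rate.* Let $\operatorname{rank}(M)=r$, and use the notation of the proof of Lemma 2.1. From $NY^*=0$ we have $(NQ)(YQ)^*=-(NQ^\perp)(YQ^\perp)^*$. Since $Q$ has rank $r$, this yields
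$$\sigma_r(YQ)\,\|NQ\|\le xy\le\|\Delta\|^2 .$$
Convergence implies $\sigma_r(YQ)\to\sigma_r(M)>0$. Because $Y-M=(\Delta Q+YQ^\perp)-NQ$, we conclude that
$$\|Y-M\|\le\|\Delta\|+O(\|\Delta\|^2).$$
Finally, $1/\mu$ and the spectrum of $\Pi\mathcal A^*\mathcal A$ on $\mathcal S$ lie in $[1-R_{3r},1+R_{3r}]$. Hence $\|\Delta\|\le\frac{2R_{3r}}{1-R_{3r}}\|E\|$, which gives the stated rate. ∎

**2.4. Noise and RICs of order $2r$.** Noise changes the stepsize as well as the gradient, but the argument above accommodates both.

**Corollary 2.3.** *If $R_{3r}<1/3$ and $b=\mathcal A(M)+\varepsilon$ with $\operatorname{rank}(M)\le r$, then*
$$\|X^j-M\|\le\sqrt{\tfrac32}\,k^j\|X^0-M\|+\frac{7\|\varepsilon\|_2}{1-k}.$$

*Proof.* Let $\mu$ be the stepsize actually taken, and define $\Pi$, $\tau$, $B$ and $D$ as before. Let $G$ and $\Delta$ be given by (2.8). Their noisy counterparts are $G+\Xi$ and $\Delta+\Xi$, where $\Xi=\mu\Pi\mathcal A^*(\varepsilon)$ satisfies
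$$\|\Xi\|\le\frac{\sqrt{1+R_{3r}}}{1-R_{3r}}\|\varepsilon\|_2\le\sqrt3\,\|\varepsilon\|_2 .$$
For a short step, (2.3) and the estimate in (2.12) give $\|Y-M\|_M\le k\|E\|_M+\sqrt{12/5}\,\|\Xi\|$.

For a long step, (2.10) now holds with $C=kP(G+\Xi)$. This changes its right side by
$$\tfrac85k\big\langle P\Xi,\tfrac15(\kappa B-4D)\big\rangle-\tfrac{16}{25}k^2\|P\Xi\|^2 .$$
Since $0\preceq\mathcal K\preceq I$, we have $\frac15\|\kappa B-4D\|\le\frac45\|E\|\le\|E\|_M$. The derivation of (2.13) therefore gives $F(\Delta,G)\le(k\|E\|_M+\frac45\|\Xi\|)^2$. Now $\sqrt F$ is a seminorm on pairs of matrices, and $F(\Xi,\Xi)\le\frac{13}3\|\Xi\|^2$. By (2.4),
$$\|Y-M\|_M\le\sqrt{F(\Delta+\Xi,G+\Xi)}\le k\|E\|_M+3\|\Xi\| .$$
Thus in both cases $\|Y-M\|_M\le k\|E\|_M+3\sqrt3\,\|\varepsilon\|_2$. Summing the geometric series and using (2.1) completes the proof. ∎

The same block decomposition shows that the original constant $1/5$ is needed only at order $2r$. This holds for all three stepsize rules of [9], including the one that restricts to both the row and the column space.

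**Proposition 2.4.** *Let $R_{2r}\le1/5$ and $b=\mathcal A(M)$ with $\operatorname{rank}(M)\le r$. Then step 3 of Algorithm 1 converges linearly to $M$ for any stepsizes with $1/\mu_j\in[1-R_{2r},1+R_{2r}]$.*

*Proof.* Use the notation of the proof of Lemma 2.1 with $W=\widetilde W$, so that $\Delta=\mu\mathcal A^*\mathcal A(E)-E$. The subspace $\{Z:Z_4=0\}$ contains $E$ and consists of matrices of rank at most $2r$. Hence
$$\|\Delta_1\|^2+\|\Delta_2\|^2+\|\Delta_3\|^2\le\tfrac14\|E\|^2 .$$
The matrices $PE$, $P^\perp E$ and $Y_4$ are mutually orthogonal, and each has rank at most $r$. Polarization of (1.1) gives
$$|\langle\Delta,Y_4\rangle|\le\mu R_{2r}\big(\|PE\|+\|P^\perp E\|\big)\|Y_4\|\le\tfrac{\sqrt2}4\|E\|\,\|Y_4\| .$$
Since $y^2=\langle\Delta_2,Y_2\rangle+\langle\Delta,Y_4\rangle$, the Cauchy–Schwarz inequality yields $y^2\le\|\Delta_2\|^2+\frac18\|E\|^2$. By (2.5),
$$\|Y-M\|^2\le(\|\Delta Q\|+y)^2+y^2\le\frac{3+\sqrt5}2\big(\|\Delta Q\|^2+y^2\big)\le\frac{3(3+\sqrt5)}{16}\|E\|^2\le0.99\,\|E\|^2. \qquad∎$$

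## 3. Sharpness of the threshold.

The line search sees only the column space of the iterate. We construct an operator for which it returns nearly the longest possible step, while the error lies in a direction of largest curvature.

**3.1. The sensing operator.** Put $\ell=1-R$ and $L=1+R$. For $Z\in\mathbb R^{m\times n}$, let $Z'$ and $Z''$ be the $r\times r$ blocks in the first $r$ columns and in rows $1,\dots,r$ and $r+1,\dots,2r$ respectively. Let $Z^\circ$ be $Z$ with both blocks set to zero, so that $\operatorname{rank}(Z^\circ)\le\operatorname{rank}(Z)+r$.

Let $\mathcal B$ be an operator whose RIC of order $4r$ is at most $R$. By [3, Theorem 2.3], a normalized Gaussian operator with $C'(R)\,r(m+n)$ measurements has this property with positive probability. Define
$$\mathcal A(Z)=\big(\sqrt\ell\operatorname{vec}Z',\ \sqrt L\operatorname{vec}Z'',\ \mathcal B(Z^\circ)\big).$$
Then $R_{3r}\le R$. A matrix with a single nonzero entry, placed in $Z'$, shows that $R_1\ge R$. Thus $R_1=\dots=R_{3r}=R$. If $\mathcal B$ is taken to be an isometry instead, the RICs of all orders equal $R$.

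**3.2. Proof of Theorem 1.3.** For $\theta>0$, define $M$ by $M'=I_r$, $M''=\sqrt\theta\,I_r$ and $M^\circ=0$. Consider an iterate of the form
$$(X^j)'=(1-a_j)I_r,\qquad(X^j)''=\sqrt\theta\,(1-c_j)I_r,\qquad(X^j)^\circ=0 .$$
The default starting point has this form, with $a_0=R$ and $c_0=-R$.

The matrix $\mathcal A^*(b-\mathcal A(X^j))$ has blocks $\ell a_jI_r$ and $\sqrt\theta\,Lc_jI_r$ and is zero elsewhere. Its projection by $P_U^j$ is a scalar multiple of $X^j$, which is nonzero exactly when
$$g_j:=\ell a_j(1-a_j)+\theta Lc_j(1-c_j)\ne0 .$$
The update has only $r$ nonzero columns, so thresholding leaves it unchanged. As long as $g_j\ne0$, NIHT therefore reduces to
$$\mu_j=\frac{(1-a_j)^2+\theta(1-c_j)^2}{\ell(1-a_j)^2+L\theta(1-c_j)^2},\qquad a_{j+1}=(1-\ell\mu_j)a_j,\qquad c_{j+1}=(1-L\mu_j)c_j. \tag{3.1}$$
By induction, (3.1) is defined for every $\theta>0$ and satisfies $0\le a_j\le R$, $1/L<\mu_j\le1/\ell$ and $c_j\ne0$.

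We next check that $\theta$ can be chosen so that no $g_j$ vanishes. Each $g_j$ generated by (3.1) is a rational function of $\theta$, and
$$L\mu_j-1=\frac{(L-\ell)(1-a_j)^2}{\ell(1-a_j)^2+L\theta(1-c_j)^2}. \tag{3.2}$$
As $\theta\to\infty$, induction with (3.2) gives $c_j=O(\theta^{-j})$ and $a_j\to R(1-\ell/L)^j$. Hence $g_0\to-\infty$, and $g_j$ has a positive limit for each $j\ge2$. Also $g_1>0$ for large $\theta$, because then $0<c_1<1$. So no $g_j$ is identically zero. For all but countably many $\theta$, the projected gradient never vanishes and NIHT follows (3.1) for all $j$.

Now fix $0<\rho<(L-\ell)/\ell=2R/(1-R)$. Since $1-a_j\ge\ell$, (3.2) gives
$$L\mu_j-1\ge\frac{L-\ell}{\ell+4L\theta/\ell^2}\qquad\text{whenever }|c_j|\le1 .$$
Choose $\theta$ outside the exceptional set and so small that this bound is at least $\rho$. Then
$$|c_{j+1}|\ge\rho\,|c_j|\quad\text{whenever }|c_j|\le1,\qquad\text{while}\qquad\|X^j-M\|\ge\sqrt{r\theta}\,|c_j| .$$

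If $R>1/3$, we may take $\rho>1$. As $c_j$ is never zero, $|c_j|>1$ for infinitely many $j$, which proves (i).

If $R\le1/3$, then $0<L\mu_j-1\le1$, so $|c_j|\le R$ for all $j$. Hence $|c_j|\ge R\rho^j$, which proves (ii). ∎

## 4. Conclusions.

The condition $R_{3r}\le R$ guarantees that NIHT recovers all rank $r$ matrices if and only if $R\le1/3$. The limiting example is one in which thresholding is inactive. The threshold is thus set by the stability of the restricted line search, and the non-convexity of the rank constraint does not lower it. By Section 3.1, the constant $1/3$ cannot be raised by assuming RICs of higher order.

Two constants are not determined here. For conditions on $R_{2r}$ alone, Proposition 2.4 and Theorem 1.3 place the optimal constant between $1/5$ and $1/3$. We have also not proved Theorem 1.2 for the stepsize restricted to both the row and the column space. Finally, like the guarantee in [9], these results do not apply to entry sensing, where the RICs are not small.
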